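# A Subquadratic Circuit Compression Algorithm for Static Sparse Free Fermions with Bounded Density of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The evolution of $N$ free fermionic modes can be compressed to $O(N^2)$ gates, whatever the simulation time. For time-independent sparse Hamiltonians we give a bound that depends on the spectrum and holds on every interaction graph of bounded degree. If $P(m)$ pairs of quasiparticle energies lie within $1/m$ of each other, then $\tilde O(Nm+P(m))$ two-qubit gates, with ancillas, reproduce the evolution to error $\varepsilon$ at any time. Here $\tilde O$ hides powers of $\log(N/\varepsilon)$. When the density of states is bounded at scale $N^{-1/2}$, this gives $\tilde O(N^{3/2})$ gates and depth $\tilde O(\sqrt N)$ on $\tilde O(N)$ fully connected qubits, or depth $\tilde O(N^{3/4})$ on a planar nearest-neighbor grid. The condition holds with high probability for the Anderson model on any graph of bounded degree. For a repeated time-step of $g\ge N$ gates the bound becomes $\tilde O(gm+P(m))$. If the time-step is a black box of cost $g$, the best choice of $m$ is optimal up to logarithmic factors for every spectrum without repetitions, in the worst case over eigenvectors and times.

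## 1. Introduction

Time evolution is one of the main intended uses of quantum computers, and its feasibility is decided by the size and depth of the circuit. Free fermions play two roles here. They model disordered metals, superconductors and spin chains, and they supply the basis changes inside algorithms for interacting systems.

For free fermions the circuit need not grow with time. Camps, Kökcü, Bassman, de Jong, Kemper and Van Beeumen [1, 2] used fusion and turnover operations to collapse any Trotter circuit for a free-fermion chain to a *square circuit*, with $N(N-1)/2$ gates and depth $N$. The method extends to arbitrary lattices [3]. Its gate count reflects the dimension of $SO(2N)$, a group that time-dependent couplings can explore in full. A static sparse Hamiltonian has only $O(N)$ parameters, yet it receives a circuit of the same size. Without a symmetry, its eigenvectors generally form a dense matrix with no evident structure.

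In this paper we show that quadratic size is unnecessary unless the spectrum is strongly clustered. For sparse Hamiltonians with bounded density of states, a circuit of $\tilde O(N^{3/2})$ gates diagonalizes the evolution with an error that is uniform in time. The time then enters only through $N$ single-qubit rotations. This covers the three-dimensional Anderson model at any fixed positive disorder, whether or not its states are localized. We also treat repeated time-steps, and we prove a matching lower bound for circuits that call the time-step as a black box. Unlike the square circuit, our circuits are approximate and use ancillas.

The idea is to run the single-particle dynamics for about $m$ steps while amplitude leaks out through a few random *ports*. A Fourier transform sorts the leaked signal into about $m$ energy windows. A typical window holds about $N/m$ eigenvectors, and about $N/m$ ports suffice to tell them apart by a small dense transformation. The evolution costs $Nm$ gates and the dense transformations cost $m(N/m)^2$. These balance at $m=\sqrt N$. The main work is to control the disturbance caused by the leak and to keep every step unitary.

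Section 2 states the problem and the results. Section 3 collects facts about networks of rotations, and Section 4 presents the algorithm. Section 5 implements it on qubits, and Section 6 applies it to three classes of models. Section 7 proves the lower bound, and Section 8 concludes.

## 2. Problem statement and preliminary results

Throughout, $N\ge2$, $\|\cdot\|$ is the operator norm, and global phases of circuits are ignored.

### 2.1. Free-fermion circuits and Hamiltonians

The Majorana operators on $N$ qubits are
$$\gamma_{2j-1}=\sigma^z_1\cdots\sigma^z_{j-1}\sigma^x_j,\qquad \gamma_{2j}=\sigma^z_1\cdots\sigma^z_{j-1}\sigma^y_j .$$
A *Majorana gate* is $\exp(\phi\gamma_j\gamma_l/2)$ with $j\neq l$. A product of such gates is a *Gaussian circuit*, and its depth is counted in layers of gates with disjoint index pairs. The transverse-field XY circuits of [1] are examples.

A Gaussian unitary $U$ has a matrix $R(U)\in SO(2N)$ defined by $U^\dagger\gamma_jU=\sum_lR(U)_{jl}\gamma_l$. The map $R$ is multiplicative, determines $U$ up to phase, and sends Majorana gates to plane rotations. For real antisymmetric $A$,
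$$H=\frac{\mathrm i}{4}\sum_{j,l}A_{jl}\gamma_j\gamma_l\qquad\text{satisfies}\qquad R(e^{-\mathrm iHt})=e^{At}.$$
We call $H$ *sparse* if each row of $A$ has at most $\Delta$ nonzero entries, for a constant $\Delta$. We choose the unit of energy so that $|A_{jl}|\le1/(2\Delta)$. Pairing terms are allowed.

Let $a_j=(\gamma_{2j-1}+\mathrm i\gamma_{2j})/2$. For an $N\times N$ matrix $h$ we write $\hat h=\sum h_{jl}a_j^\dagger a_l$. If $h$ is Hermitian, then $\hat h$ has the above form up to a constant, and $A$ is the real form of $-\mathrm ih$.

### 2.2. Clustering of the spectrum

Write the eigenvalues of $R(U)$ as $e^{\pm\mathrm i\theta_k}$ with $\theta_1,\dots,\theta_N\in[0,\pi]$. We call the $\theta_k$ the *angles* of $U$. For $U=e^{-\mathrm iH}$ with $H$ sparse, they are the quasiparticle energies.

**Definition 2.1.** For an integer $m\ge1$, let $P(m)$ be the number of ordered pairs $(k,l)$, including $k=l$, with $|\theta_k-\theta_l|\le1/m$. Let $s(m)$ be the largest number of angles in a closed interval of length $1/m$. A family of systems has *bounded density of states* if $s(\lceil\sqrt N\rceil)\le\sqrt N\,\mathrm{polylog}\,N$.

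At most $4m$ intervals of length $1/m$ cover $[0,\pi]$. Together with the Cauchy–Schwarz inequality this gives the first of the bounds
$$N^2/(4m)\le P(m)\le 2N\,s(m). \tag{2.1}$$
The second follows by counting the partners of each $k$.

### 2.3. Main results

Let $\Theta(t)=\prod_{k=1}^N\exp(-\mathrm i\theta_kt\,\sigma_k^z/2)$.

**Theorem 2.2.** *Let $1\le m\le N$ and $0<\varepsilon<1/2$. Suppose that either*

*(a) $U$ is a Gaussian circuit with at most $g$ gates and depth at most $d$, where $N\le g\le N^2$ and $d\ge 1$; or*

*(b) $U=e^{-\mathrm iH}$ with $H$ sparse, in which case we set $g=N$ and $d=1$.*

*Then there is a circuit $W$ on $w=\tilde O(m\,s(m))$ qubits, with $\tilde O(gm+P(m))$ two-qubit gates, such that*
$$\|W\,\Theta(t)\,W^\dagger-U^t\otimes I\|\le\varepsilon$$
*for all integers $t$ in case (a) and all real $t$ in case (b).*

*The same unitary $W$ also has an implementation of depth $\tilde O(md\varrho+s(m))$. Here $\varrho=1$ for all-to-all connectivity, and $\varrho=w^{1/D}$ for a nearest-neighbor grid of fixed dimension $D$.*

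The bound holds on the whole Hilbert space, so the ancillas may start in any state.

**Corollary 2.3.** *Assume bounded density of states. In case (a), every power $U^t$ has an $\varepsilon$-approximation with $\tilde O(N\sqrt g)$ gates. In case (b), every $e^{-\mathrm iHt}$ has $\varepsilon$-approximations on $\tilde O(N)$ qubits with the following costs.*

| Connectivity | Depth | Gates |
|---|---|---|
| all-to-all | $\tilde O(N^{1/2})$ | $\tilde O(N^{3/2})$ |
| cubic grid | $\tilde O(N^{2/3})$ | $\tilde O(N^{5/3})$ |
| planar grid | $\tilde O(N^{3/4})$ | $\tilde O(N^{7/4})$ |

*Proof.* For $m\le\lceil\sqrt N\rceil$ we have $s(m)=\tilde O(N/m)$, and hence $P(m)=\tilde O(N^2/m)$. In case (a) take $m=\lceil N/\sqrt g\rceil$. For the three rows take $m=\lceil N^{1/2}\rceil$, $\lceil N^{1/3}\rceil$ and $\lceil N^{1/4}\rceil$, and bound the size by width times depth. ∎

For the lower bound we consider *query circuits*. These consist of arbitrary two-qubit gates and of calls to $U$ or $U^\dagger$ on the first $N$ qubits, possibly controlled by qubit $N+1$. They may use any number of ancillas and may depend on $U$ and $t$ in any way. Such a circuit *approximates* $U^t$ if, up to a fixed phase, it maps every unit vector $\psi\otimes|0\rangle$ to within $1/4$ of $U^t\psi\otimes|0\rangle$.

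**Theorem 2.4.** *Fix distinct angles $\theta_1,\dots,\theta_N\in[0,\pi]$ and let $N\le g\le N^2/4$. Charge $g$ for a call and $1$ for a gate, and put*
$$T_g=\min_{1\le m\le N}\bigl(gm+P(m)\bigr).$$
*For every Gaussian $U$ with these angles and every integer $t$, a query circuit of cost $\tilde O(T_g)$ approximates $U^t$. For some such $U$ and $t$, every query circuit that approximates $U^t$ has cost $\Omega(T_g/\log^3N)$. The implied constants are absolute.*

By (2.1), $T_g\ge N\sqrt g$ for every spectrum. The lower bound concerns the query model only: the hard $U$ is not claimed to come from a sparse Hamiltonian or to have a circuit of $g$ gates.

### 2.4. Related work

Time-independent circuit sizes of order $N^2$ follow from algebraic compression [1–3], Cartan decompositions [4] and Givens factorizations [5, 6]. Translation-invariant systems can use the fermionic Fourier transform [7]. General lattice methods cost $\tilde O(Nt)$ [8], which is no improvement once $t\ge N$. We know of no earlier bound of the form $N^{2-c}$, valid for all times, for disordered systems on general sparse graphs. Short Givens approximations of eigenvector matrices have been sought by numerical optimization [9, 10].

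The closest precedent for our method is the block Krylov factorization of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [11]. It expresses the inverse of a sparse matrix of order $n$ through $m$ matrix–vector products and $n/m$ probes. That factorization is for exact arithmetic and gives no control on the norms of its factors, which a quantum circuit requires. The trade-off between calls and stored data also recalls Hellman's [12].

We borrow several tools. Section 3 transfers block-encodings, linear combinations and oblivious amplitude amplification [13, 14] to single-particle matrices. The ports form a subsampled randomized Hadamard transform [15]. The readout uses the Taylor-series nonuniform Fourier transform of [16]. The lower bound combines a dimension count with a variant of the polynomial method [17].

## 3. Elementary properties and results

We refer to the coordinates of $\mathbb C^w$ as *wires*. A *rotation* is a unitary matrix acting on one or two wires. Given a unitary $u$ of order $n$, a *call* applies $u$ or $u^*$ to an ordered list of $n$ wires. A *network* is a product of rotations and calls.

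A *layer* consists of rotations on disjoint wires. A *block layer of order $b$* consists of call-free networks on disjoint sets of at most $b$ wires.

**Definition 3.1.** A network *encodes* a matrix $X$ with *scale* $\alpha$ if $X/\alpha$ is its submatrix on given lists of output wires (rows) and input wires (columns).

**Lemma 3.2.**

*(i) Encodings of $X_1$ and $X_2$ with scales $\alpha_1$ and $\alpha_2$ combine, with no extra rotations, to an encoding of $X_2X_1$ with scale $\alpha_1\alpha_2$.*

*(ii) Encodings of $a\times b$ matrices $X_1,\dots,X_j$ with scales $\alpha_l$ combine to an encoding of $\sum X_l$ with scale $\alpha=\sum\alpha_l$. This takes at most $j(a+b)$ extra rotations in $2j$ layers.*

*(iii) A diagonal contraction is encoded with scale $1$ by one layer. Any $a\times b$ contraction is encoded with scale $1$ by $O(ab)$ rotations on $O(a+b)$ wires.*

*Proof.* (i) Use the outputs of the first network as the inputs of the second, and take all other wires of the second to be new.

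(ii) Place the networks on disjoint wires. Distribute each input over them with amplitudes $\sqrt{\alpha_l/\alpha}$, using $j-1$ rotations. Collect each output with the same amplitudes.

(iii) In the diagonal case, rotate each wire against a new one. In general take a thin singular value decomposition. Givens QR encodes its two isometric factors with $O(\min(a,b)(a+b))=O(ab)$ rotations. Now apply (i). ∎

By (i) and (iii), a scale can always be increased. The next lemma removes the scale when the encoded matrix is nearly unitary.

**Lemma 3.3.** *Let a network encode $X$ with scale $\alpha\ge1$, and let $\|X-Q\|\le\eta\le1/2$ for a unitary $Q$ of order $n$. Then $O(\alpha)$ uses of the network and its inverse give a network within $6\eta$ of $Q\oplus Z$, for some unitary $Z$. This takes $O(n)$ extra wires and $O(\alpha n)$ extra rotations in $O(\alpha)$ layers.*

*Proof.* Let $q$ be the least integer with $q\equiv1 \pmod 4$ and $q\ge\max(5,\pi\alpha/2)$, and put $\vartheta=\pi/(2q)$. Increase the scale to $1/\sin\vartheta$. Swap the outputs onto $n$ new wires and then onto the input wires. The resulting unitary $G$ has order at least $2n$ and leading block $X\sin\vartheta$. Its cosine-sine decomposition is
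$$G=(U_1\oplus U_3)\begin{bmatrix}\sin\Phi&\cos\Phi&0\\ \cos\Phi&-\sin\Phi&0\\0&0&I\end{bmatrix}(U_2\oplus U_4)^*,\qquad\Phi=\operatorname{diag}(\phi_i),\quad 0\le\phi_i\le\tfrac\pi2 .$$
The singular values of $X$ are within $\eta$ of $1$. Hence $|\phi_i-\vartheta|\le2\eta\vartheta$ and $\|U_1U_2^*-Q\|\le2\eta$.

Let $J=(-I_n)\oplus I$. Multiplying $2\times2$ matrices shows that $G(JG^*JG)^{(q-1)/2}$ has the same decomposition with $q\Phi$ in place of $\Phi$. Since $|q\phi_i-\pi/2|\le\pi\eta$, this network is within $\pi\eta$ of $U_1U_2^*\oplus Z$ for a unitary $Z$. ∎

Finally, errors in $R(W)$ control errors in $W$.

**Lemma 3.4.** *Let $W$ be Gaussian on $w$ qubits, and let $O\in SO(2w)$ satisfy $\|R(W)-O\|\le\eta<1$. Then some Gaussian $W'$ has $R(W')=O$ and $\|W-W'\|\le w\eta$.*

*Proof.* Write $R(W)^TO=e^A$ with $A$ real antisymmetric and $\|A\|\le\pi\eta/2$. The corresponding Hamiltonian has $\|H\|\le w\|A\|/2$. Take $W'=We^{-\mathrm iH}$. ∎

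## 4. Diagonalization through a few ports

Let $u=V\Lambda V^*$ be a unitary matrix of order $n\ge2$, with orthonormal eigenvectors $v_k$ and eigenvalues $\lambda_k$. Fix $1\le m\le n$ and define
$$K_k=\sum_{l=1}^n\frac{v_lv_l^*}{1+m|\lambda_k-\lambda_l|},\qquad c_k=\operatorname{tr}K_k,\qquad c_{\max}=\max_kc_k .$$
The number $c_k$ is a weighted count of the eigenvalues near $\lambda_k$. We have $0\prec K_k\preceq I$ and $c_k\ge\max(1,n/(3m))$. This section proves the following result, in which $\tilde O$ hides powers of $\log(n/\eta)$.

**Theorem 4.1.** *For $0<\eta<1/2$ there is a network within $\eta$ of $V^*\oplus Z$, for some unitary $Z$. It has $\tilde O(m)$ calls and $\tilde O(nm+\sum_kc_k)$ rotations on $\tilde O(mc_{\max})$ wires. Its rotations form $\tilde O(m)$ layers and $\tilde O(1)$ block layers of order $\tilde O(c_{\max})$.*

We may assume that $n$ is a power of two. Otherwise, append to $u$ a diagonal block that repeats some of its eigenvalues once each. This at most doubles every $c_k$ and adds one layer per call.

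### 4.1. Choosing the ports

Crowded eigenvalues need more ports, so we group the indices by $c_k$. Put $L=720\ln^2(4n)$. Let $p_k$ be the smallest of the numbers $1,\frac12,\frac14,\dots$ that is at least $\min(1,Lc_k/n)$. Then
$$1/m\le p_k\le2Lc_k/n. \tag{4.1}$$
The *class* $p$ is the set of $k$ with $p_k=p$. At most $1+\log_2m$ classes are nonempty, and we consider only those.

Let $E$ be the normalized Walsh–Hadamard matrix multiplied on the right by a diagonal matrix of independent random signs. It is a network of $O(\log n)$ layers. For each class $p$, form a set of ports $\Omega_p\subseteq\{1,\dots,n\}$ by including each index independently with probability $p$. Let $S_p$ consist of the rows of $E$ indexed by $\Omega_p$, and let $\Pi_p=S_p^*S_p$.

The projector $\Pi_p$ has small rank, but near $\lambda_k$ it acts like a multiple of the identity.

**Lemma 4.2.** *With probability at least $1-1/n$, every class $p$ and every $k$ in that class satisfy*
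$$|\Omega_p|\le2pn,\qquad\bigl\|K_k^{1/2}(\Pi_p-pI)K_k^{1/2}\bigr\|\le p/3. \tag{4.2}$$

*Proof.* Hoeffding's inequality for the real and imaginary parts gives
$$\Pr\bigl[\,|(Ev_l)_i|^2>12\ln(4n)/n\,\bigr]\le4(4n)^{-3}.$$
Except with probability $1/(16n)$, none of these $n^2$ events occurs. Fix such an $E$.

For $p=1$ the claim is trivial. Otherwise $p\ge Lc_k/n$. The vectors $x_i=K_k^{1/2}E^*e_i$ satisfy
$$\sum_ix_ix_i^*=K_k,\qquad\|x_i\|^2\le\xi:=12\ln(4n)\,c_k/n .$$
The matrix in (4.2) is the sum of the independent centered matrices $Z_i=(\mathbf 1_{i\in\Omega_p}-p)x_ix_i^*$. They obey $\|Z_i\|\le\xi$ and $\|\sum\mathbb EZ_i^2\|\le p\xi$. The matrix Bernstein inequality [18, Theorem 1.4] then gives
$$\Pr\Bigl[\bigl\|\textstyle\sum Z_i\bigr\|\ge y\Bigr]\le2n\exp\Bigl(-\frac{y^2/2}{p\xi+\xi y/3}\Bigr).$$
At $y=p/3$ the right side is $2n\,e^{-p/(20\xi)}\le2n(4n)^{-3}$. The union over $k$ has probability at most $1/(32n)$.

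Finally, Chernoff's bound gives $\Pr[|\Omega_p|>2pn]\le e^{-pn/3}\le e^{-L/3}$ for each class. The failure probabilities sum to less than $1/n$. ∎

From now on we assume (4.2).

### 4.2. Recovering eigenvector coordinates

Fix a class $p$ and drop its subscript. The damped time-step is
$$T=u(I-\mu\Pi),\qquad\mu=\frac1{2mp}\le\frac12 .$$
It is a contraction. Near the eigenvalues in the class, it behaves as if all wires were damped at the uniform rate $1/(2m)$.

**Lemma 4.3.** *For every $k$ in the class, $\|(\lambda_kI-T)^{-1}\|\le6m$.*

*Proof.* Put $K=K_k$ and $\zeta=1-1/(2m)$. Since $K$ commutes with $u$,
$$K^{1/2}(\lambda_kI-T)K^{1/2}=K(\lambda_kI-\zeta u)+\mu\,u\,K^{1/2}(\Pi-pI)K^{1/2}.$$
For every $l$,
$$|\lambda_k-\zeta\lambda_l|^2=(1-\zeta)^2+\zeta|\lambda_k-\lambda_l|^2\ge\frac{(1+m|\lambda_k-\lambda_l|)^2}{8m^2}.$$
The first term on the right is therefore a normal matrix whose singular values are at least $1/(3m)$. By (4.2), the second has norm at most $\mu p/3=1/(6m)$. Their sum has an inverse of norm at most $6m$. Multiplying this inverse by $K^{1/2}$ on both sides gives $(\lambda_kI-T)^{-1}$, and $\|K\|\le1$. ∎

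This bound lets us read the coordinate $v_k^*x$ from the signals $ST^\tau x$ seen at the ports. The formula accounts for the damping exactly.

**Lemma 4.4.** *Let $r\ge1$ be an integer and let $M$ be the least power of two with $M\ge24mr$. There are weights $\beta_\tau\in[0,1]$, depending only on $m$ and $r$, such that every $k$ in the class satisfies*
$$\Bigl\|v_k^*-\mu\sum_{\tau=0}^{M-1}\beta_\tau\lambda_k^{-\tau}(Sv_k)^*ST^\tau\Bigr\|\le2^{-r}. \tag{4.3}$$

*Proof.* Let
$$f(z)=\Bigl(\frac{1+z+\dots+z^{24m-1}}{24m}\Bigr)^r.$$
Its coefficients are nonnegative and sum to one. Thus $1-f(z)=(1-z)\sum_{\tau<M}\beta_\tau z^\tau$, where $\beta_\tau\in[0,1]$ is the sum of the coefficients of degree greater than $\tau$.

Put $B=T/\lambda_k$. By Lemma 4.3,
$$\|f(B)\|\le\Bigl\|\frac{(I-B^{24m})(I-B)^{-1}}{24m}\Bigr\|^r\le2^{-r}.$$
Since $v_k^*u=\lambda_kv_k^*$, we have $v_k^*(I-B)=\mu v_k^*\Pi=\mu(Sv_k)^*S$. Hence the row vector in (4.3) equals $v_k^*f(B)$. ∎

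### 4.3. The diagonalization algorithm

*Proof of Theorem 4.1.* For each class we encode the sums in (4.3), for all $k$ at once.

**Recording.** Let $\kappa=\sqrt{2\mu-\mu^2}\ge\sqrt\mu$. Repeat the following $M$ times: apply $E$, rotate each port against a new wire by
$$\begin{bmatrix}1-\mu&-\kappa\\ \kappa&1-\mu\end{bmatrix},$$
apply $E^*$, and call $u$. One round maps $x$ to $Tx$ and leaves $\kappa Sx$ on the new wires. The network therefore encodes the block column
$$Y=\bigl[\kappa ST^\tau\bigr]_{\tau=0}^{M-1}$$
with scale $1$. It has $M$ calls and $O(Mn\log n)$ rotations in $O(M\log n)$ layers.

**Sorting by frequency.** Write $\lambda_k=\exp(\mathrm i(2\pi j_k+\varphi_k)/M)$ with $j_k\in\{0,\dots,M-1\}$ and $|\varphi_k|\le\pi$. Let $F_{j\tau}=M^{-1/2}e^{-2\pi\mathrm ij\tau/M}$. Then
$$\lambda_k^{-\tau}=\sqrt M\,F_{j_k\tau}\sum_{\ell\ge0}\frac{\pi^\ell}{\ell!}\Bigl(\frac{-\mathrm i\varphi_k}{\pi}\Bigr)^\ell\Bigl(\frac\tau M\Bigr)^\ell .$$
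Define the diagonal contractions $\Psi=\operatorname{diag}_k(-\mathrm i\varphi_k/\pi)$ and $B_\ell=\operatorname{diag}_\tau(\beta_\tau(\tau/M)^\ell)$. Let $C$ be the $n\times M|\Omega|$ matrix whose $k$th row is
$$\frac{\mu\sqrt M}{\kappa}\;e_{j_k}^T\otimes(Sv_k)^*$$
for $k$ in the class, and zero otherwise. Set
$$X_p=\Bigl(\sum_{\ell\ge0}\frac{\pi^\ell}{\ell!}\,\Psi^\ell\,C\,(FB_\ell\otimes I)\Bigr)Y. \tag{4.4}$$
For $k$ in the class, row $k$ of $X_p$ is the approximation to $v_k^*$ in (4.3). Its other rows vanish. Consequently
$$\Bigl\|V^*-\sum_pX_p\Bigr\|\le\sqrt n\,2^{-r}. \tag{4.5}$$

**The dense blocks.** After a reordering of its rows, $C$ is block diagonal. Its $j$th block is $(\mu\sqrt M/\kappa)(SV_j)^*$, where $V_j$ collects the $n_j$ vectors $v_k$ of the class with $j_k=j$.

Fix one such $k$. The eigenvalues belonging to $V_j$ are within $2\pi/M\le1/m$ of $\lambda_k$, so $V_jV_j^*\preceq2K_k$. Taking traces gives $n_j\le2c_k$. Moreover, (4.2) gives
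$$\|SV_j\|^2\le2\|SK_kS^*\|=2\|K_k^{1/2}\Pi K_k^{1/2}\|\le8p/3 .$$
Since $\mu^2/\kappa^2\le\mu$ and $M<48mr$, we obtain
$$\|C\|^2\le\frac{8\mu Mp}{3}=\frac{4M}{3m}\le64r .$$
By (4.1) and (4.2), $|\Omega|\le4Lc_k$ for every $k$ in the class. Applying Lemma 3.2(iii) to each block, we encode $C$ with scale $8\sqrt r$ by one block layer of order $O(Lc_{\max})$. Its number of rotations is
$$O\Bigl(\sum_jn_j|\Omega|\Bigr)=O\Bigl(L\sum_{k:\,p_k=p}c_k\Bigr).$$

**Assembly.** The radix-two fast Fourier transform encodes $F\otimes I$ with scale $1$, using $O(|\Omega|M\log M)$ rotations in $O(\log M)$ layers. Truncate (4.4) after $\ell=r$. This changes $X_p$ by at most $8\sqrt r\,e^{2\pi}2^{-r}$. By Lemma 3.2 the truncated matrix is encoded with scale $8e^\pi\sqrt r$, and the sum over the classes with scale $O(\sqrt r\log n)$.

By (4.5), a choice $r=O(\log(n/\eta))$ puts this sum within $\eta/6$ of $V^*$. Lemma 3.3 then gives the required network with $O(\sqrt r\log n)$ repetitions.

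The numbers of classes, Taylor terms and repetitions are all $\tilde O(1)$, and $M=\tilde O(m)$. Each factor in (4.4) uses $O(n+M|\Omega|)=\tilde O(mc_{\max})$ wires, since $n\le3mc_{\max}$. The stated counts follow. ∎

The construction is summarized below.

> **Algorithm 1: Eigenvector network**
>
> **Data:** $u=V\Lambda V^*$, resolution $m$, tolerance $\eta$.
> **Result:** a network within $\eta$ of $V^*\oplus Z$, with probability at least $1-1/n$.
>
> 1. Compute the $c_k$ and the classes, and draw $E$.
> 2. For each class, draw its ports and build the recording network $Y$.
> 3. Append the readout (4.4), truncated after $\ell=r$.
> 4. Add the encodings of all classes by Lemma 3.2(ii).
> 5. Remove the scale by Lemma 3.3.

## 5. Implementation on qubits

We now prove Theorem 2.2 by applying Theorem 4.1 to $u=R(U)$, with $n=2N$.

### 5.1. Spectral counts

For $\theta,\theta'\in[0,\pi]$ we have $|e^{\mathrm i\theta}-e^{\pm\mathrm i\theta'}|\ge\frac2\pi|\theta-\theta'|$. Cover $[0,\pi]$ by at most $4m$ consecutive half-open intervals of length $1/m$, and let $n_j$ be the number of angles in the $j$th. An eigenvalue whose angle lies in interval $i$ has
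$$c_k=O\Bigl(\sum_j\frac{n_j}{1+|i-j|}\Bigr).$$
Using $n_j\le s(m)$, $2n_in_j\le n_i^2+n_j^2$ and $\sum n_j^2\le P(m)$, we find
$$c_{\max}=O(s(m)\log2m),\qquad\sum_kc_k=O(P(m)\log2m).$$

### 5.2. The time-step of a sparse Hamiltonian

In case (b) we must implement the calls to $u=e^A$. Color the edges of the graph of $A$ greedily with $2\Delta-1$ colors. Each color contributes a permuted diagonal matrix of norm at most $1/(2\Delta)$. By Lemma 3.2,

$(\ast)$ $A$ is encoded with scale $1$ by $\tilde O(N)$ rotations in $\tilde O(1)$ layers.

This property, which implies $\|A\|\le1$, is our only use of sparsity.

A Taylor polynomial of logarithmic degree approximates $e^A$, and Lemma 3.2 encodes it with scale $e$. Lemma 3.3 then gives a network within $\eta'$ of $u\oplus Z_0$ for some unitary $Z_0$. It has $\tilde O(N)$ rotations in $\tilde O(1)$ layers, with polylogarithmic dependence on $1/\eta'$.

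Replace every call by this network or its inverse, always on the same set of extra wires. If the replacements were exact, they would only add a direct summand on those wires. Taking $\eta'$ equal to $\eta$ divided by the number of calls, we obtain a call-free network within $2\eta$ of a matrix of the form $V^*\oplus Z$.

### 5.3. From wires to Majorana operators

The real Schur form gives $O\in SO(2N)$ such that
$$R(U^t)=O\,R(\Theta_\pm(t))\,O^T$$
for all admissible $t$. Here $\Theta_\pm$ is $\Theta$ with the signs of some angles reversed. We choose $V=OV_0$, where the single layer $V_0$ diagonalizes the $2\times2$ rotation blocks. Appending $V_0$ to our network and inverting the result gives a network within $2\eta$ of $O\oplus Z^*$.

Let $w$ be its number of wires. Split every wire into its real and imaginary parts, and list the real parts of the first $2N$ wires first. A complex rotation becomes an element of $SO(4)$ or $SO(2)$, hence a product of at most six plane rotations. In case (a), a call becomes two copies of $u^{\pm1}$, hence at most $2g$ plane rotations.

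Replace each plane rotation by its Majorana gate. This gives a Gaussian circuit $W_0$ on $w$ qubits, with $\tilde O(gm+P(m))$ gates, such that
$$\|R(W_0)-O\oplus Z'\|\le2\eta$$
for a special orthogonal matrix $Z'$.

By Lemma 3.4, $W_0$ is within $2w\eta$ of a Gaussian unitary with matrix $O\oplus Z'$. That unitary is a tensor product $G_O\otimes G_{Z'}$, because a Majorana gate with both indices above $2N$ acts trivially on the first $N$ qubits. Since $G_O\Theta_\pm(t)G_O^\dagger=U^t$,
$$\|W_0\Theta_\pm(t)W_0^\dagger-U^t\otimes I\|\le4w\eta\qquad\text{for all }t .$$
Choosing $\eta$ to be a sufficiently high fixed power of $\varepsilon/N$ makes this at most $\varepsilon$. Let $W$ be $W_0$ preceded by $\sigma^x$ on the qubits whose signs were reversed. This turns $\Theta_\pm$ into $\Theta$.

### 5.4. Size and depth

For the size bound, round $w$ up to a power of two and pass to the Bravyi–Kitaev encoding [19], using $O(w)$ CNOT gates. In this encoding, qubit $j$ stores the parity of the largest dyadic interval of modes that ends at $j$, and each $\gamma_j$ is a Pauli string of weight $O(\log w)$. A Majorana gate then costs $O(\log w)$ two-qubit gates. We decode at the end. Since $w=\tilde O(mN)$, the size is as claimed.

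For the depth bound, number the qubits along a path through the hardware graph. The circuit $W_0$ consists of $\tilde O(md)$ stages with blocks of bounded order and $\tilde O(1)$ stages with blocks of order $\tilde O(s(m))$. In each stage the blocks are special orthogonal matrices on disjoint sets of Majorana operators, each set of even size.

Any signed permutation of Majorana operators can be implemented without ancillas in depth $O(\mathrm{rt}\cdot\log w)$, where $\mathrm{rt}$ is the routing number of the hardware graph [20, Appendix A, Theorem 1]; see also [21]. For complete graphs and grids, $\mathrm{rt}=O(\varrho)$ [22].

In each stage we use such a permutation to put every block on consecutive qubits. A block of order $2b$ is then a nearest-neighbor square circuit of depth $O(b)$ [1]. We apply the blocks in parallel and undo the permutation. The total depth is $\tilde O(md\varrho+s(m))$, which completes the proof of Theorem 2.2. ∎

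**Remark 5.1 (black-box calls).** The copies of $U$ need not be opened. With $O(N)$ Majorana gates we can move the operators on which a copy acts to positions $1,\dots,2N$. Let $N'$ be the least power of two with $N'\ge N$. In the Bravyi–Kitaev encoding, the first $N'$ qubits encode the first $N'$ modes. The other qubits depend on these modes only through their total parity, which $U$ preserves. We may therefore decode the first $N'$ qubits with $O(N)$ gates, call $U$, and encode again. This gives a query circuit with $\tilde O(m)$ calls and $\tilde O(Nm+P(m))$ gates.

**Remark 5.2 (eigenstates and compilation).** Applied to computational basis states, $W$ prepares a complete set of eigenstates to error $\varepsilon$. In case (b) this includes a ground state, with no assumption on the gap. The gate list for the size bound can be computed in $\tilde O(N^3)$ arithmetic operations, counting dense Schur and singular value decompositions as cubic. We do not analyze roundoff.

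## 6. Anderson, Floquet and plane-wave models

### 6.1. Random on-site terms

An *Anderson model* is $\hat h$ with $h=h_0+\operatorname{diag}(\omega_1,\dots,\omega_N)$. Here $h_0$ is any Hermitian matrix with bounded entries and boundedly many nonzero entries per row. The $\omega_j$ are independent, uniformly bounded, and have uniformly bounded densities.

Its Floquet analogue is $U=\prod_j\exp(-\mathrm i\phi_j\sigma_j^z/2)\,U_0$. Here $U_0$ is any number-conserving Gaussian circuit, and the $\phi_j$ are independent and uniform on $[0,2\pi)$.

**Proposition 6.1.** *In both models, $s(\lceil\sqrt N\rceil)=O(\sqrt{N\log N})$ with probability at least $1-1/N$. Thus the spectral hypothesis of Corollary 2.3 holds.*

*Proof.* In the Anderson model the angles are, up to a constant change of units, the absolute values of the eigenvalues of $h$. Wegner's estimate [23] states that the expected number of eigenvalues in an interval $I$ is $O(N|I|)$.

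In the Floquet model the angles are the absolute eigenphases of a matrix $\operatorname{diag}(e^{\mathrm i\phi_j})u_0$. Its distribution is invariant under multiplication by a phase. An arc $I$ therefore contains $N|I|/2\pi$ eigenvalues on average.

Changing one random variable is a perturbation of rank one. By interlacing, after a Cayley transform in the unitary case, it changes the count in $I$ by at most one. McDiarmid's inequality shows that the count exceeds its mean by $y$ with probability at most $e^{-2y^2/N}$. Take $y$ to be a large constant times $\sqrt{N\log N}$, and apply a union bound over a cover by $O(\sqrt N)$ intervals of length $N^{-1/2}$. ∎

### 6.2. Plane waves in a potential

Randomness is not essential. Let $N=b^3$ with $b\ge2$ a power of two, and consider
$$h=\operatorname{diag}(|k|^2)+F_3\operatorname{diag}(v)F_3^*,\qquad k\in\{-b/2,\dots,b/2-1\}^3 .$$
Here $F_3$ is the three-dimensional discrete Fourier transform and $v$ is a real potential.

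**Proposition 6.2.** *For every $v$ with $\|v\|_\infty\le N^{1/6}$, the table in Corollary 2.3 holds for $H=\hat h$.*

*Proof.* The fast Fourier transform and Lemma 3.2 encode $-\mathrm ih/(2b^2)$ with scale $1$, using $O(N\log N)$ rotations in $O(\log N)$ layers. The real form of this network gives $(\ast)$ for $\hat h/(2b^2)$, so the proof of Theorem 2.2(b) applies.

An interval of angles of length $N^{-1/2}$ corresponds to at most two intervals of eigenvalues of $h$, each of length $2\sqrt b$. By Weyl's inequality, the potential moves each eigenvalue by at most $\sqrt b$. The number of points of $\mathbb Z^3$ with $|k|^2\le x$ is $\frac{4\pi}3x^{3/2}+O(1+x^{3/4})$ [24]. All our $k$ have $|k|^2\le b^2$, so an interval of length $4\sqrt b$ contains $O(b^{3/2})$ of the values $|k|^2$. Hence $s(\lceil\sqrt N\rceil)=O(\sqrt N)$. ∎

## 7. Optimality in the query model

A few calls depend only weakly on how the eigenvectors are arranged inside a narrow energy window. A high power of $U$ depends on this arrangement strongly, so the other gates must supply the missing information. The following proposition makes this precise.

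**Proposition 7.1.** *There is an absolute constant $c>0$ with the following property. For any distinct angles and any integer $1\le q\le N$, there are a Gaussian $U$ with these angles and an integer $t$ such that every query circuit that approximates $U^t$ with at most $q$ calls has at least $cP(q)/\ln^3N-N$ gates.*

*Proof.* **The family.** Put $\delta=c_0/(q\ln N)$, with a small constant $c_0$ fixed below. Cover $[0,\pi]$ by consecutive half-open intervals of length $\delta$, the $j$th containing $n_j$ angles. Angles within $1/q$ of each other are $O(\ln N)$ intervals apart, so $P(q)=O(\ln N)\sum n_j^2$. Group the $n_j$ dyadically. We find a power of two $b$ such that $J=\{j:b\le n_j<2b\}$ and $\nu=\sum_{j\in J}n_j$ satisfy
$$P(q)=O(b\nu\ln^2N). \tag{7.1}$$
If $b<32$, then $b\nu<32N$ and the claim is trivial for small $c$. Assume $b\ge32$.

Let $\Lambda=\operatorname{diag}(e^{\mathrm i\theta_k})$, with blocks $\Lambda_j$. Let $V$ be block diagonal, with independent Haar unitary blocks for $j\in J$ and identity blocks elsewhere. Put $u_V=V\Lambda V^*$ and $U_V=\Gamma(u_V)$, where second quantization is defined by $\Gamma(e^{\mathrm ih})=e^{\mathrm i\hat h}$. Each $U_V$ is Gaussian and has the prescribed angles.

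Because the angles are distinct, the average of $|\operatorname{tr}\Lambda_j^t|^2$ over $t=1,\dots,t_0$ tends to $n_j$ as $t_0\to\infty$. Since $|J|\le\nu/32$, we can fix an integer $t$ with
$$\sum_{j\in J}|\operatorname{tr}\Lambda_j^t|^2/n_j\le\nu/2 .$$

Let $G$ be the least integer such that every $U_V^t$ can be approximated with at most $q$ calls and $G$ gates. The square circuit shows that $G=O(N^2)$. By (7.1), it suffices to prove
$$b\nu=O((G+N)\ln N). \tag{7.2}$$

**The targets spread over many dimensions.** Let $V'$ be an independent copy of $V$, and put $f=\|u_V^t-u_{V'}^t\|_F$. Then
$$\mathbb Ef^2=2\nu-2\sum_{j\in J}|\operatorname{tr}\Lambda_j^t|^2/n_j\ge\nu .$$

We use the following concentration inequality [25, Corollary 17]. Consider a function of independent Haar unitaries of orders at least $b$ that is $\ell$-Lipschitz for the Euclidean sum of the Frobenius metrics. It exceeds its mean by $y$ with probability at most $e^{-by^2/(12\ell^2)}$.

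This applies to $\pm f$ with $\ell^2=8$. It gives $\operatorname{Var}f\le192/b$, and so $\mathbb Ef\ge\frac34\sqrt\nu$ because $\nu\ge b\ge32$. Applying it once more,
$$\Pr[f\le\sqrt\nu/2]\le e^{-b\nu/1536}.$$

Define the unit vector $\psi_V=2^{-N/2}\operatorname{vec}(U_V^t)$. Let $z_1,\dots,z_N$ be the eigenvalues of $u_V^{-t}u_{V'}^t$. The identity $\operatorname{tr}\Gamma(x)=\det(I+x)$ gives
$$|\langle\psi_V,\psi_{V'}\rangle|^2=\prod_i\Bigl(1-\frac{|1-z_i|^2}4\Bigr)\le e^{-f^2/4}.$$
Let $\rho$ be the average over $V$ of the projector onto $\psi_V^{\otimes b}$. Then
$$\|\rho\|^2\le\operatorname{tr}\rho^2=\mathbb E|\langle\psi_V,\psi_{V'}\rangle|^{2b}\le e^{-b\nu/1536}+e^{-b\nu/16}.$$
With $c_1=1/3072$, we obtain
$$\|\rho\|\le2e^{-c_1b\nu}. \tag{7.3}$$

**Small circuits reach few dimensions.** A circuit with $G$ gates uses at most $N+1+2G$ qubits. Round each gate to a fixed net of accuracy $1/(4G+4)$. This adds an error of at most $1/4$. It leaves $\exp(O((G+q)\ln N))$ possible *skeletons*, by which we mean lists of gates and call positions.

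Write $u_V=u_0e^{\mathrm iK_V}$. Here $u_0$ is obtained from $\Lambda$ by moving the angles in each interval $j\in J$ to its left endpoint, so $u_0$ does not depend on $V$. We have $K_V\succeq0$ and $\|\hat K_V\|=\operatorname{tr}K_V\le\delta\nu$.

Fix a skeleton. For any complex matrix $K$, replace its calls by $\Gamma(u_0)e^{\mathrm i\hat K}$ or the inverse of this operator. Project the ancillas onto $|0\rangle$ at both ends, obtaining an operator $X(K)$, and set $\chi(K)=2^{-N/2}\operatorname{vec}X(K)$. For each $V$, some skeleton has $\chi(K_V)$ within $1/2$ of $\psi_V$ up to phase. For that skeleton,
$$|\langle\psi_V^{\otimes b},\chi(K_V)^{\otimes b}\rangle|\ge2^{-b}. \tag{7.4}$$

The function $z\mapsto\chi(zK_V)^{\otimes b}$ is entire and has norm at most $e^{|z|bq\delta\nu}$. Put
$$\ell_0=\lceil3bq\delta\nu\rceil+b+1 .$$
By Cauchy's estimate on $|z|=2$, truncating the Taylor series after degree $\ell_0$ changes the value at $z=1$ by at most $2^{-\ell_0}e^{2bq\delta\nu}\le2^{-b-1}$.

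The truncated vector is a polynomial of degree at most $\ell_0$ in the $N^2$ entries of $K_V$. Its vector coefficients depend only on the skeleton, and there are at most $(N^2+1)^{\ell_0}\le N^{3\ell_0}$ of them. Let $\mathcal E$ be the span of these coefficients over all skeletons. Since $b,q\le N$,
$$\ln\dim\mathcal E\le9c_0b\nu+O((G+N)\ln N). \tag{7.5}$$

**Comparison.** By (7.4), each $\psi_V^{\otimes b}$ has overlap at least $2^{-b-1}$ with a vector of $\mathcal E$ of norm at most $2$. Its projection onto $\mathcal E$ thus has squared norm at least $4^{-b-2}$. Averaging over $V$ gives
$$4^{-b-2}\le\|\rho\|\dim\mathcal E .$$
With (7.3) and (7.5), this becomes $c_1b\nu\le9c_0b\nu+O((G+N)\ln N)$. The choice $c_0=c_1/18$ proves (7.2). ∎

*Proof of Theorem 2.4.* The upper bound is Remark 5.1 with $\varepsilon=1/4$, since $g\ge N$.

For the lower bound, (2.1) gives $P(1)\ge N^2/4\ge g$, and hence $2g\le T_g\le g+N^2$. Thus $q=\lfloor T_g/(2g)\rfloor$ lies between $1$ and $N$, and
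$$P(q)\ge T_g-gq\ge T_g/2 .$$
Take $U$ and $t$ from Proposition 7.1. A circuit with more than $q$ calls costs more than $T_g/2$. Any other circuit that approximates $U^t$ has at least $cT_g/(2\ln^3N)-N$ gates. This is $\Omega(T_g/\log^3N)$, because $T_g\ge N^{3/2}$. ∎

## 8. Conclusions

Static sparse free-fermion systems with bounded density of states can be evolved for any time with $\tilde O(N^{3/2})$ gates on $\tilde O(N)$ qubits. On a planar nearest-neighbor device their depth is still sublinear. For any spectrum without repetitions, the number of close pairs of angles determines the worst-case cost in the query model, up to logarithmic factors.

The results are asymptotic. We have not optimized the logarithmic factors, and we expect the square circuit to remain smaller at present system sizes. We also do not know whether the ancillas can be removed, or whether sparse Hamiltonians with strongly clustered spectra always admit circuits of size $N^{2-c}$. By Theorem 2.4, such a bound would have to use more about the Hamiltonian than the cost of its time-step.
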